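\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\mask}{\operatorname{mask}}
\newcommand{\Qa}{\mathcal{Q}_{1-\alpha}}

\title{Mask-Conditional Validity By Averaging:\\ A Short Proof For All Imputations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When covariates are missing, a conformal prediction set can be valid on average and
still under-cover for some missingness patterns. Fan, Park, Vo and Brunel proved that
imputing, masking and reweighting the calibration data restores coverage for every
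pattern, whatever the missingness mechanism. Their proof invokes the coverage theorem
for weighted exchangeable data. We give a self-contained proof that consists of taking
the expectation of the inequality defining a weighted quantile. It needs no
conditioning on the unordered sample, no $p$-values and no rank inequality. The same
computation covers their acceptance-rejection method and their bound for estimated
weights. We also show that their absolute continuity and boundedness assumptions can be
dropped, so the guarantees hold for every imputer, deterministic or random.
\end{abstract}

\section{Introduction}

A prediction is more useful when it comes with a reliable statement of its uncertainty.
Conformal Prediction (CP) supplies one, in the form of a set that contains the response
with a chosen probability $1-\alpha$ \citep{vovk2005}. In Split CP
\citep{papadopoulos2002}, this set is obtained by thresholding a score at a quantile
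computed on held-out calibration data.

Missing covariates make some test points harder to predict than others.
\citet{zaffran2023} therefore asked for coverage conditionally on the pattern of
missing entries, a property called Mask-Conditional Validity (MCV). \citet{fan2025}
achieve it for arbitrary missingness mechanisms. They impute the calibration points,
give them the mask of the test point, and weight them by a likelihood ratio. The MCV of
the resulting set is their main theorem. Its proof is a reduction to the theorem of
\citet{tibshirani2019}, which carries the probabilistic work.

We prove the theorem directly. Once the test point is imputed like the others, all $n+1$
points are i.i.d. By definition, the scores that do not exceed their weighted quantile
carry at least a fraction $1-\alpha$ of the total weight. If the weights are left
\emph{unnormalized}, the expectation of this inequality is the coverage guarantee.

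\textbf{Contributions.}
We prove Theorem~1 of \citet{fan2025} at full strength, allowing ties and zero weights,
without using any result on conformal prediction. The entire argument is in
Appendix~\ref{proof:main}. Changing the weights in that argument gives their Theorem~2
and Proposition~2. We also identify the likelihood ratio as a rescaled conditional
probability of the mask, which removes two of their hypotheses.

\section{Background}
\label{sec:background}

\textbf{Missing data notation.}
Let $(X,M,Y)\sim P$, where $X$ has $d$ coordinates and $M\in\{0,1\}^d$ has $M_j=1$ when
$X_j$ is missing. Put $\obs(m)=\{j:m_j=0\}$, and let $\mask(x,m)$ be $x$ with the other
coordinates replaced by $\mathrm{NA}$. One observes $\widetilde X=\mask(X,M)$, which
determines $M$. The law of $M$ given $(X,Y)$ is unrestricted, so the MCAR, MAR and MNAR
mechanisms \citep{rubin1976} are all included. Superscripts $1,\dots,n$ index the
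calibration points and $n+1$ indexes the test point.

\textbf{Weighted Split CP.}
Fix $\alpha\in(0,1)$. For weights $w_i\ge0$ and values $t_i\in\mathbb R\cup\{+\infty\}$,
write
\begin{equation}
\label{eq:quantile}
\Qa\Big(\sum_i w_i\delta_{t_i}\Big)
:=\min\Big\{z\in\mathbb R\cup\{+\infty\}:\
\sum_i w_i\ind\{t_i\le z\}\ge(1-\alpha)\sum_i w_i\Big\}.
\end{equation}
This is the usual quantile of the normalized measure, and it is one of the $t_i$. If all
weights vanish, we set it to $+\infty$. Weighted Split CP accepts a candidate response
when its score is at most such a quantile, with the atom of the test point placed at
$+\infty$.

\textbf{Marginal Validity (MV) and Mask-Conditional Validity (MCV).}
We use the following notions from \citet{zaffran2023}. Averaging over masks shows that
the second implies the first.

\begin{definition}
A prediction set $\widehat C_\alpha$ is MV if
$P(Y^{n+1}\in\widehat C_\alpha(\widetilde X^{n+1}))\ge1-\alpha$. It is MCV if this
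holds conditionally on $M^{n+1}=m$ whenever $p_m:=P(M=m)>0$.
\end{definition}

\textbf{Relationship to earlier proofs.}
We know of two routes to the validity of Weighted CP. The first conditions on the
unordered sample and establishes that the test point then follows the weighted empirical
distribution. This is the route of \citet{tibshirani2019}, and hence of \citet{fan2025}.
It is generalized by \citet{barber2025}.

The second route, which is the closest to ours, changes measure to an i.i.d.\ sample and
symmetrizes. It goes back to \citet{harrison2012}, whose Theorem~2 is the $p$-value form
of Weighted CP. His proof rests on a separately proved rank inequality (his Lemma~3),
\[
\sum_k w_k\,\ind\Big\{\sum_i w_i\ind\{t_i\ge t_k\}\le\alpha\Big\}\le\alpha .
\]
To reach a prediction set defined by a quantile, one must then convert $p$-values into
quantiles \citep[Lemma~1]{barber2025}. \citet[Section~3.2]{li2026} proves exact coverage
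for a randomized rule in three related steps: a representation of the data as a mixture
over permutations, a leave-one-out criterion, and a computation with sorted scores.

Our proof borrows its ingredients. The change of measure and the use of symmetry are as
in \citet{harrison2012}. Integrating the definition of a quantile is a standard proof of
\emph{unweighted} CP \citep[Section~2.1]{barber2025}. \citet{gibbs2025} average the
optimality conditions of quantile regression in a similar way, and \citet{fan2026} adapt
their method to masks. Conditional probabilities of group membership serve as conformal
weights in \citet{lei2021} and \citet{bairaktari2025}. Our simplification is to apply
the change of measure directly to the unweighted proof, after which none of the
intermediate results above is needed.

\section{Methodology}

\subsection{Preimputation and the likelihood ratio}

An imputer completes $\widetilde X$ into a vector $\hat X$. It may use $Y$ and its own
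randomness, and it preserves the observed entries:
\begin{equation}
\label{eq:keep}
\hat X_{\obs(M)}=X_{\obs(M)}.
\end{equation}
We work under Assumption~1 of \citet{fan2025}, restated below, and regard the training
set as fixed.

\begin{assumption}
\label{assump:1}
(A1) The pairs $(\widetilde X^i,Y^i)$, $i\le n+1$, are i.i.d.
(A2) One imputer, fitted on an independent training set, is applied to each pair
independently.
(A3) The real-valued measurable score $s$ is also fitted on the training set alone.
\end{assumption}

Fix a mask $m$ with $p_m>0$. For $i=1,\dots,n+1$, set
\[
V^i:=(\hat X^i_{\obs(m)},Y^i),\qquad S^i:=s(\mask(\hat X^i,m),Y^i).
\]
The $V^i$ are i.i.d.\ copies of $V:=(\hat X_{\obs(m)},Y)$, and $S^i$ is a function of
$V^i$. The imputed test point appears only in the analysis. Let $Q_m$ be the law of $V$,
and let $P_m$ be the law of $(X_{\obs(m)},Y)$ given $M=m$.

To ensure that $\omega_m:=dP_m/dQ_m$ exists, \citet[Assumption~2]{fan2025} suppose that
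the law of $(X,Y)$ is absolutely continuous with respect to that of $(\hat X,Y)$. This
is unnecessary.

\begin{proposition}
\label{prop:ratio}
For every imputer, $P_m\ll Q_m$ and, almost surely,
$\omega_m(V)=P(M=m\mid V)/p_m\le1/p_m$.
\end{proposition}

The one-line proof is in Appendix~\ref{proof:ratio}, and Appendix~\ref{app:discussion}
gives an example. From now on, $\omega_m$ is any finite nonnegative version of the
ratio, and $\omega^i:=\omega_m(V^i)$.

\subsection{Weighted conformal prediction for a given mask}

The following is the main theorem of \citet{fan2025}, with their Assumption~2 deleted.

\begin{theorem}
\label{thm:main}
Suppose Assumption~\ref{assump:1} holds. On the event $M^{n+1}=m$, let
\begin{equation}
\label{eq:set}
\widehat C^W_\alpha(\widetilde X^{n+1}):=\Big\{y:\ s(\widetilde X^{n+1},y)\le
\Qa\Big(\sum_{i=1}^n\omega^i\delta_{S^i}
+\omega_m(\widetilde X^{n+1}_{\obs(m)},y)\,\delta_{+\infty}\Big)\Big\}.
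\end{equation}
Whatever the missingness mechanism,
\[
P\big(Y^{n+1}\in\widehat C^W_\alpha(\widetilde X^{n+1})\mid M^{n+1}=m\big)\ge1-\alpha .
\]
\end{theorem}

The proof is in Appendix~\ref{proof:main}. Dividing the weights in \eqref{eq:set} by
their sum gives the weights $W^i_m$ of \citet{fan2025} and leaves the quantile
unchanged, so \eqref{eq:set} is exactly their set. For the same reason, $\omega_m$ need
only be known up to a positive factor. The convention for zero total weight does not
affect coverage, because $P_m(\omega_m=0)=0$.

Two choices keep the proof short. First, all $n+1$ scores are compared with a single
threshold, so definition \eqref{eq:quantile} does the work of both the rank inequality
and the conversion from $p$-values. Second, we never divide by the random total weight,
so an ordinary expectation replaces the conditional law given the unordered sample.

\begin{remark}
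When nothing is missing, $\omega_m=1$ and Theorem~\ref{thm:main} is the validity of
Split CP, which any proof must therefore establish. Ours adds one identity,
\eqref{eq:condition} below, to the standard proof of that special case.
\end{remark}

\begin{remark}
The saving does not come from specializing to missing data. Let the calibration points
be i.i.d.\ from any law $Q'$, and let the test point be independent with law
$P'\ll Q'$. Taking $V^{n+1}$ to be a fresh draw from $Q'$, the same lines prove the
validity of Weighted Split CP, even for an unbounded ratio $dP'/dQ'$.
\end{remark}

\subsection{ARC conformal prediction for a given mask}

The Acceptance Rejection-Corrected (ARC) method of \citet{fan2025} thins the calibration
set. Let $K$ be an upper bound on $\omega_m$. They assume that one exists; by
Proposition~\ref{prop:ratio}, $K=1/p_m$ always works. With i.i.d.\ uniform variables
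$U^i$ on $[0,1]$, independent of the data, define
\[
\mathcal I:=\{i\le n:U^i<\omega^i/K\},\qquad
\hat q:=\Qa\Big(\sum_{i\in\mathcal I}\delta_{S^i}+\delta_{+\infty}\Big),
\]
and $\widehat C^{\mathrm{AR}}_\alpha(\widetilde X^{n+1})
:=\{y:s(\widetilde X^{n+1},y)\le\hat q\}$.

\begin{theorem}
\label{thm:arc}
Under Assumption~\ref{assump:1}:
(a) given $\mathcal I$, the points $(V^i)_{i\in\mathcal I}$ are i.i.d.\ with law $P_m$;
(b) $P(Y^{n+1}\in\widehat C^{\mathrm{AR}}_\alpha(\widetilde X^{n+1})\mid M^{n+1}=m)
\ge1-\alpha$.
\end{theorem}

The proof is in Appendix~\ref{proof:arc}. Part (a) is classical rejection sampling, and
part (b) is the argument for Theorem~\ref{thm:main} with weights in $\{0,1\}$.

\subsection{Coverage with an estimated ratio}

Let $\hat\omega_m\ge0$ be a finite estimate of $\omega_m$, fitted on the training set,
with $0<\E\,\hat\omega_m(V)<\infty$. Put
$\tilde\omega_m:=\hat\omega_m/\E\,\hat\omega_m(V)$ and
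$d\tilde P_m:=\tilde\omega_m\,dQ_m$.

\begin{proposition}
\label{prop:estimated}
Under Assumption~\ref{assump:1}, the set \eqref{eq:set} computed with $\hat\omega_m$
covers $Y^{n+1}$ with probability at least $1-\alpha-d_{TV}(\tilde P_m,P_m)$,
conditionally on $M^{n+1}=m$.
\end{proposition}

The proof is in Appendix~\ref{proof:estimated}. This is Proposition~2 of
\citet{fan2025}; under covariate shift, the bound is due to \citet{lei2021}.

\section{Conclusion and future works}

The mask-conditional guarantees of \citet{fan2025} follow from averaging one inequality
over an i.i.d.\ sample. With the exact ratio, they ask only that the imputer preserve
the observed entries and treat all points alike. The choice of imputer still affects the
size of the sets and the difficulty of estimating the ratio, and we have not addressed
either question. Proposition~\ref{prop:ratio} suggests studying both through how well
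the mask can be predicted from the imputed data.

\appendix
\section*{Supplementary Materials}

\section{Discussion of deterministic imputation}
\label{app:discussion}

Theorem~\ref{thm:main} applies in cases that the original assumptions exclude. Let $X$
be standard Gaussian in $\mathbb R^2$, let $M$ be uniform on $\{(0,1),(1,0)\}$ and
independent of $(X,Y)$, and impute by zero. Then $\hat X$ lies on the coordinate axes,
so the laws of $(X,Y)$ and $(\hat X,Y)$ are mutually singular. Yet for $m=(0,1)$,
writing $P_Y$ for the law of $Y$,
\[
Q_m=\tfrac12P_m+\tfrac12\,\delta_0\otimes P_Y,\qquad
\omega_m(x_1,y)=2\cdot\ind\{x_1\ne0\}.
\]
The set \eqref{eq:set} is almost surely the Split CP set calibrated on the points with
mask $m$. This agrees with the loss of efficiency that \citet[Appendix~A]{fan2025}
report for deterministic imputers. They attribute it to an undefined or unbounded ratio,
which Proposition~\ref{prop:ratio} rules out for the exact $\omega_m$. In this example,
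efficiency is lost because the points whose first coordinate was imputed get weight
zero.

\section{Proof}

\subsection{Proof of Proposition~\ref{prop:ratio}}
\label{proof:ratio}

By \eqref{eq:keep}, $V=(X_{\obs(m)},Y)$ on $\{M=m\}$. Hence, for every measurable $A$,
\[
p_mP_m(A)=P(V\in A,\ M=m)=\E\big[\ind\{V\in A\}\,P(M=m\mid V)\big].
\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

Let $q:=\Qa\big(\sum_{i=1}^{n+1}\omega^i\delta_{S^i}\big)$. By definition
\eqref{eq:quantile},
\[
\sum_{i=1}^{n+1}\omega^i\,\ind\{S^i\le q\}\ \ge\ (1-\alpha)\sum_{i=1}^{n+1}\omega^i .
\]
The pairs $(\omega^i,S^i)$ are i.i.d.\ and $q$ is a symmetric function of them, so the
terms of each sum have a common expectation. Thus
\begin{equation}
\label{eq:average}
\E\big[\omega^{n+1}\ind\{S^{n+1}\le q\}\big]\ \ge\ (1-\alpha)\,\E\,\omega^{n+1}.
\end{equation}
The vector $(V^1,\dots,V^{n+1})$ has law $Q_m^{\otimes n}\otimes Q_m$. Given
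$M^{n+1}=m$, it has law $Q_m^{\otimes n}\otimes P_m$, by \eqref{eq:keep} and
independence. Since $dP_m=\omega_m\,dQ_m$, every event $B$ determined by this vector
satisfies
\begin{equation}
\label{eq:condition}
\E\big[\omega^{n+1}\ind_B\big]=P(B\mid M^{n+1}=m).
\end{equation}
In particular $\E\,\omega^{n+1}=1$, and \eqref{eq:average} reads
$P(S^{n+1}\le q\mid M^{n+1}=m)\ge1-\alpha$.

On $\{M^{n+1}=m\}$, the test score and test weight in \eqref{eq:set} at $y=Y^{n+1}$ are
$S^{n+1}$ and $\omega^{n+1}$. The threshold there is at least $q$, since moving the last
atom from $S^{n+1}$ to $+\infty$ can only shrink the set in \eqref{eq:quantile}. So
$S^{n+1}\le q$ implies $Y^{n+1}\in\widehat C^W_\alpha(\widetilde X^{n+1})$. \qed

\subsection{Proof of Theorem~\ref{thm:arc}}
\label{proof:arc}

Let $a^i:=\ind\{U^i<\omega^i/K\}$ for $i\le n+1$.

(a) Integrating over $U^i$ gives
$P(V^i\in A,\ a^i=1)=\E[\omega^i\ind\{V^i\in A\}]/K=P_m(A)/K$. Hence $\E\,a^i=1/K$, and
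$V^i$ has law $P_m$ given $a^i=1$. The pairs $(V^i,a^i)$ are independent, and fixing
$\mathcal I$ conditions each pair separately. This proves (a).

(b) The derivation of \eqref{eq:average} used only that the weights are nonnegative and
integrable and that the weight--score pairs are i.i.d. Apply it to the weights $a^i$,
with $q$ redefined accordingly. When $a^{n+1}=1$, moving the last atom to $+\infty$
gives $q\le\hat q$. As $\hat q$ does not involve $U^{n+1}$,
\[
1-\alpha\le K\,\E\big[a^{n+1}\ind\{S^{n+1}\le\hat q\}\big]
=\E\big[\omega^{n+1}\ind\{S^{n+1}\le\hat q\}\big]
=P(S^{n+1}\le\hat q\mid M^{n+1}=m).
\]
The last equality is \eqref{eq:condition} for fixed $U^1,\dots,U^n$, integrated over
these variables. The right-hand side is the coverage probability in (b). \qed

\subsection{Proof of Proposition~\ref{prop:estimated}}
\label{proof:estimated}

The functions $\hat\omega_m$ and $\tilde\omega_m$ define the same set. Apply
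\eqref{eq:average} to the weights $\tilde\omega^i:=\tilde\omega_m(V^i)$, which have mean
one, and let $B:=\{S^{n+1}\le q\}$ for the corresponding $q$. As in
Appendix~\ref{proof:main}, $B$ implies coverage on $\{M^{n+1}=m\}$. By
\eqref{eq:condition},
\[
P(B\mid M^{n+1}=m)\ge\E\big[\tilde\omega^{n+1}\ind_B\big]
-\E\big(\tilde\omega^{n+1}-\omega^{n+1}\big)_+
\ge1-\alpha-d_{TV}(\tilde P_m,P_m).
\tag*{$\square$}
\]

\end{document}
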